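# On the consistency of discretized semi-infinite optimization and optimal control problems: a short proof

Claude

*Autonomous unpublished manuscript*

We give a short proof of Polak's theorem on the consistency of two discretizations: uniform grids for semi-infinite problems with twice continuously differentiable data, and Euler's method for control problems with Lipschitz dynamics and derivatives. The optimality functions of a problem and of all its discretizations turn out to be a single locally Lipschitz function of the first order data. In optimal control, one secant estimate supplies these data, without a discrete adjoint equation. We retain the original assumptions on control bounds and on the density of strictly feasible controls. With inequality constraints we obtain weak consistency, and consistency holds exactly when a constraint qualification does. An example shows that this qualification, which is missing from the original statement for optimal control, cannot be dropped.

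*Key words:* Consistent approximations, optimality functions, epiconvergence, semi-infinite optimization, optimal control, Euler's method.

## 1. Introduction

A semi-infinite optimization or optimal control problem is usually solved through a sequence of finite dimensional problems. Since algorithms compute only stationary points, one needs to know that stationarity, as well as optimality, survives the passage to the limit. Polak [5] expressed this requirement in the notion of *consistent approximations*. His main theorem, [5, Theorem 3.4 and Corollary 4.9], asserts that the standard discretizations of four model problems meet it.

The proof in [5] treats the two classes of problems separately. For semi-infinite problems, it quotes the properties of the optimality functions from [4] and compares two convex hulls by Carathéodory's theorem. For control problems, it quotes results on differentiability and on Euler's method, and estimates the error in a discrete adjoint equation. It then needs a diagonal construction of feasible controls and two separate two-sided limit arguments, which use minimizers of the subproblem defining the optimality function.

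The theory is developed further in the book [6], and is extended to Runge–Kutta methods in [10] and to impulsive systems in [7]. Royset and Wets [9] establish consistency by means of lopsided convergence of bifunctions. Royset [8] treats finite dimensional composite problems, with set valued maps in place of optimality functions. Closest to our argument is the work of Li and Milz [3], who bound the discretization error in criticality measures for a smooth function plus a convex one. Their abstract theorems take the gradient error as a hypothesis.

Our proof has two steps. First, by rounding the index and projecting the search direction, we write the continuous and discrete optimality functions as the *same* locally Lipschitz function of the point, the function values and the gradients (Lemma 2.4). Their continuity and convergence follow at once, with a first order rate. Second, one estimate for secants of the Euler cost (Lemma 4.2) gives the differentiability of the continuous cost, the Lipschitz continuity of its gradient, and the convergence of the discrete gradients. No lemma of [5] is used, and the only substantial tool is Gronwall's inequality.

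Several ingredients are borrowed. The projection argument appears, for gap functions, in the proof of [3, Theorem 3]. The primal and dual forms of the optimality functions are classical [4, 6], as is writing Euler's polygon as the solution of an equation with a rounded argument. Testing a residual against the adjoint is the usual duality argument of error analysis [1]. Our contribution is the shorter proof that results from combining them.

One assertion of [5] must be corrected. Under the definitions given there, Corollary 4.9(b) is false without a constraint qualification (Example 4.5). We prove weak consistency, which is what the argument in [5] establishes, and give a necessary and sufficient condition for consistency.

In Section 2 we prove an abstract consistency theorem. In Sections 3 and 4 we apply it to semi-infinite optimization and to optimal control. In Section 5 we condense the convergence proofs for the adaptive master algorithms of [5], under the same uniform descent assumption.

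## 2. Preliminaries

We begin with the definitions of [5]. Consider problems P: $\min_{x\in X}f(x)$ and $\mathrm P_N$: $\min_{x\in X_N}f_N(x)$ in a normed space.

**Definition 2.1.** The $\mathrm P_N$ *converge epigraphically* to P if

(a) each $x\in X$ is the limit of points $x_N\in X_N$, defined for all large $N$, with $\limsup f_N(x_N)\le f(x)$;

(b) whenever $x_N\in X_N$ and $x_N\to x$ along a subsequence, we have $x\in X$ and $\liminf f_N(x_N)\ge f(x)$.

**Definition 2.2.** An *optimality function* for P is an upper semicontinuous function $\theta\le0$, defined on a set containing $X$, whose zeros in $X$ are the stationary points of P. The pairs $(\mathrm P_N,\theta_N)$ are *weakly consistent approximations* to $(\mathrm P,\theta)$ if

(a) the $\mathrm P_N$ converge epigraphically to P, or to an equivalent problem (one with the same local minimizers);

(b) $\limsup\theta_N(x_N)\le\theta(x)$ whenever $x_N\in X_N$ and $x_N\to x$ along a subsequence.

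They are *consistent approximations* if, in addition, $\theta$ and the $\theta_N$ are negative at all infeasible points of their domains.

Now let $H$ be a real inner product space and $C\subset H$ a closed convex set. For $N=1,2,\dots$, let $H_N$ be a finite dimensional subspace with orthogonal projection $\Pi_N$, let $C_N=C\cap H_N$, and let $\Delta_N>0$ be a mesh size, with $\Delta_N\to0$. We regard the original problem as the case $N=\infty$, with $H_\infty=H$, $\Pi_\infty=I$ and $\Delta_\infty=0$, and we usually omit the subscript $\infty$.

Let $Y$ be the disjoint union of index sets $Y^0\ne\emptyset$ and $Y^1$, *independent of $N$*. Given $\phi_N:C_N\times Y\to\mathbb R$, set $\psi_N^j(x)=\sup_{y\in Y^j}\phi_N(x,y)$, with $\sup\emptyset=-\infty$, and consider

$$\mathrm P_N:\quad\min_{x\in X_N}\psi_N^0(x),\qquad X_N=\{x\in C_N\mid\psi_N^1(x)\le0\}.\tag{2.1}$$

We suppose that each $\phi_N(\cdot,y)$ is differentiable relative to $C_N$, with gradient $\nabla\phi_N(x,y)\in H_N$. We collect the first order data in

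$$J_N(x)=(\phi_N(x,\cdot),\nabla\phi_N(x,\cdot)).$$

Let $\mathcal J$ be the space of bounded maps $(a,b):Y\to\mathbb R\times H$, with norm $\sup_y(|a_y|+\|b_y\|)$.

**Assumption 2.3.** (i) For every $x\in C$, we have $\Pi_Nx\in C$ for all $N$, and $\Pi_Nx\to x$.

(ii) For each $N\le\infty$, $J_N$ is a continuous map from $C_N$ into $\mathcal J$. On each bounded set $S\subset C$, $J$ is bounded and $\|J_N(x)-J(x)\|\le L_S\Delta_N$ for all $N$ and $x\in S\cap C_N$.

(iii) Either $X\subset X_N$ for all $N$, or $\{z\in C\mid\psi^1(z)<0\}$ is dense in $X$.

Fix $\gamma>0$ and write $s_+=\max\{s,0\}$. As in [5], define

$$F_{N,x}(z)=\max\{\psi_N^0(z)-\psi_N^0(x)-\gamma\psi_N^1(x)_+,\ \psi_N^1(z)-\psi_N^1(x)_+\}.\tag{2.2a}$$

With $\mathrm d$ denoting the directional derivative, a point $x\in X_N$ is *stationary* if

$$\mathrm dF_{N,x}(x;z-x)\ge0\quad\forall z\in C_N.\tag{2.2b}$$

For bounded $a:Y\to\mathbb R$, put $a^j=\sup_{y\in Y^j}a_y$ and

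$$c_y(a)=\begin{cases}a^0+\gamma a^1_+-a_y,&y\in Y^0,\\ a^1_+-a_y,&y\in Y^1.\end{cases}$$

Each $c_y$ is Lipschitz in $a$ with constant $2+\gamma$, and $\inf_yc_y(a)=0$. Finally, define

$$Q(x,a,b;z)=\tfrac12\|z-x\|^2+\sup_{y\in Y}\{\langle b_y,z-x\rangle-c_y(a)\},\tag{2.3a}$$

$$\theta_N(x)=\inf_{z\in C_N}Q(x,J_N(x);z),\qquad x\in C_N.\tag{2.3b}$$

**Lemma 2.4.** *Suppose that Assumption 2.3 holds. The function $\Theta(x,a,b)=\inf_{z\in C}Q(x,a,b;z)$ is Lipschitz on bounded subsets of $C\times\mathcal J$, and*

$$\theta_N(x)=\Theta(x,J_N(x))\qquad\forall N\le\infty,\ x\in C_N.\tag{2.4}$$

**Proof.** Let $\|x\|\le R$ and $\|(a,b)\|\le R$. If $\|z-x\|>2R$, then $\frac12\|z-x\|^2+\langle b_y,z-x\rangle\ge0$ for all $y$, so $z$ does no better than $x$ in the infimum. Hence we may restrict $z$ to the fixed set $\{z\in C\mid\|z\|\le3R\}$. There $\frac12\|z-x\|^2+\langle b_y,z-x\rangle-c_y(a)$ is Lipschitz in $(x,a,b)$, uniformly in $y$ and $z$. Suprema and infima preserve the Lipschitz constant.

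In (2.4), $x$ and all the gradients lie in $H_N$. Replacing $z\in C$ by $\Pi_Nz\in C_N$ therefore leaves the inner products in (2.3a) unchanged and does not increase $\|z-x\|$. So the infima over $C$ and $C_N$ agree. □

The next lemma is standard, and is included for completeness.

**Lemma 2.5.** *Suppose that Assumption 2.3 holds, $N\le\infty$ and $x\in C_N$. Then $\theta_N(x)\le0$, with equality if and only if (2.2b) holds. Local minimizers of $\mathrm P_N$ satisfy (2.2b). If $x\notin X_N$, then $F_{N,x}=\psi_N^1-\psi_N^1(x)$ near $x$.*

**Proof.** Write $c_y=c_y(\phi_N(x,\cdot))$ and $m(d)=\sup_y\{\langle\nabla\phi_N(x,y),d\rangle-c_y\}$. Then $m$ is convex and $m(0)=0$, so $\theta_N(x)\le0$. Since
$$F_{N,x}(z)=\sup_y\{\phi_N(z,y)-\phi_N(x,y)-c_y\},$$
the mean value theorem and the continuity of $J_N$ give $F_{N,x}(x+td)=m(td)+o(t)$ for $d\in C_N-x$. Thus
$$\mathrm dF_{N,x}(x;d)=\lim_{t\downarrow0}m(td)/t\le m(d).$$
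Hence (2.2b) implies $\theta_N(x)=0$. Conversely, $\theta_N(x)=0$ gives $m(td)/t\ge-\frac t2\|d\|^2$ for $0<t\le1$, and so (2.2b).

If $x$ is a local minimizer and $z\in C_N$ is near $x$, then $F_{N,x}(z)\ge0=F_{N,x}(x)$: use the first entry of (2.2a) if $z$ is feasible, and the second if it is not. This gives (2.2b). If $x\notin X_N$, then at $z=x$ the first entry is negative and the second is zero, so the second is the larger near $x$. □

**Theorem 2.6.** *Suppose that Assumption 2.3 holds.*

(a) *The $\theta_N$, $N\le\infty$, are continuous optimality functions. For each bounded $S\subset C$ there is a $K_S$ such that $|\theta_N-\theta|\le K_S\Delta_N$ on $S\cap C_N$ for all $N$. If $x_N\in C_N$ and $x_N\to x$ along a subsequence, then $\theta_N(x_N)\to\theta(x)$ along it.*

(b) *The $\mathrm P_N$ converge epigraphically to $\mathrm P$. Hence the pairs $(\mathrm P_N,\theta_N)$ are weakly consistent approximations to $(\mathrm P,\theta)$.*

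(c) *They are consistent approximations if and only if*

$$\text{for all }N\le\infty\text{ and }x\in C_N\setminus X_N,\text{ some }z\in C_N\text{ satisfies }\mathrm d\psi_N^1(x;z-x)<0.\tag{2.5}$$

**Proof.** If $x_N\in C_N$ and $x_N\to x$ along a subsequence, then $x\in C$ and $J_N(x_N)\to J(x)$ by Assumption 2.3(ii). Parts (a) and (c) now follow from Lemmas 2.4 and 2.5.

We also have $\psi_N^j(x_N)\to\psi^j(x)$. This proves Definition 2.1(b), and reduces Definition 2.1(a) to showing that $\operatorname{dist}(x,X_N)\to0$ for $x\in X$. That is trivial if $X\subset X_N$ for all $N$. Otherwise, take $z\in C$ with $\psi^1(z)<0$. Since $\psi_N^1(\Pi_Nz)\to\psi^1(z)$, we have $\Pi_Nz\in X_N$ for large $N$. Hence $\limsup\operatorname{dist}(x,X_N)\le\|x-z\|$, which can be made arbitrarily small. □

In both applications we use the rounding map

$$\tau_N(t)=\Delta_N\lfloor t/\Delta_N\rfloor,\qquad\tau_\infty(t)=t,\tag{2.6}$$

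which satisfies $0\le t-\tau_N(t)\le\Delta_N$.

## 3. Consistency for semi-infinite optimization

Let $\phi^0,\phi^1:\mathbb R^n\times\mathbb R\to\mathbb R$ be twice continuously differentiable. Put $T_N=\{0,1/N,\dots,1\}$, $T_\infty=[0,1]$ and $\psi_N^j(x)=\max_{t\in T_N}\phi^j(x,t)$. For $N\le\infty$, the problems are

$$\mathrm{MMP}_N:\ \min_{x\in\mathbb R^n}\psi_N^0(x),\qquad\mathrm{ICP}_N:\ \min\{\psi_N^0(x)\mid\psi_N^1(x)\le0\}.\tag{3.1}$$

In [5] their optimality functions are given in the dual form

$$-\min\{\xi^0+\tfrac12\|\xi\|^2\mid(\xi^0,\xi)\in\bar G_N(x)\}.\tag{3.2}$$

For $\mathrm{ICP}_N$, the compact set $\bar G_N(x)$ is the convex hull of the vectors

$$\big(\psi_N^0(x)+\gamma\psi_N^1(x)_+-\phi^0(x,t),\ \nabla_x\phi^0(x,t)\big),\qquad\big(\psi_N^1(x)_+-\phi^1(x,t),\ \nabla_x\phi^1(x,t)\big),$$

with $t\in T_N$. For $\mathrm{MMP}_N$, the second family and the term in $\gamma$ are omitted.

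Stationarity is expressed in [5] through Clarke's generalized gradient $\partial$. To translate, recall that if $\psi$ is the maximum over a compact index set of functions that are jointly continuous together with their gradients, then $\mathrm d\psi(x;\cdot)$ is the support function of $\partial\psi(x)$ [2, Theorem 2.8.2]. So $0\in\partial\psi(x)$ if and only if $\mathrm d\psi(x;d)\ge0$ for all $d$. In particular, (2.2b) is the condition $0\in\partial F_{N,x}(x)$ used in [5].

**Theorem 3.1.** *With the optimality functions (3.2), the $\mathrm{MMP}_N$ are consistent approximations to $\mathrm{MMP}$, and the $\mathrm{ICP}_N$ are weakly consistent approximations to $\mathrm{ICP}$. The latter are consistent if and only if $0\notin\partial\psi_N^1(x)$ whenever $N\le\infty$ and $\psi_N^1(x)>0$. In both cases the optimality functions converge at the rate $O(1/N)$, uniformly on bounded sets.*

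**Proof.** Take $H=H_N=C=\mathbb R^n$, $\Delta_N=1/N$ and $Y^j=\{j\}\times[0,1]$, except that $Y^1=\emptyset$ for MMP. Set
$$\phi_N(x,(j,t))=\phi^j(x,\tau_N(t)).$$
Since $\tau_N$ maps $[0,1]$ onto $T_N$, the problems (2.1) are those in (3.1). Assumption 2.3(i) is trivial. Part (ii) holds because $\phi^j$ and $\nabla_x\phi^j$ are Lipschitz on bounded sets, and (iii) holds because $\psi_N^1\le\psi^1$. So Theorem 2.6 applies.

It remains to identify (2.3b) with (3.2). By definition,
$$\theta_N(x)=\inf_d\max_{(\xi^0,\xi)\in\bar G_N(x)}\{\tfrac12\|d\|^2+\langle\xi,d\rangle-\xi^0\}.$$
Let $(\zeta^0,\zeta)$ attain the minimum $\mu$ in (3.2). For every $d$, the maximum is at least $\frac12\|d\|^2+\langle\zeta,d\rangle-\zeta^0\ge-\mu$. The first order condition for $(\zeta^0,\zeta)$ is $\xi^0+\langle\xi,\zeta\rangle\ge\zeta^0+\|\zeta\|^2$ on $\bar G_N(x)$. Hence for $d=-\zeta$ the maximum is at most $-\mu$, and $\theta_N(x)=-\mu$. □

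## 4. Consistency for optimal control

In this section $|\cdot|$ denotes the Euclidean norm and the induced matrix norm. We are given dynamics $h:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, an initial state $\xi$, end point functions $g^0,\dots,g^q:\mathbb R^n\to\mathbb R$, a control set $U\subset\mathbb R^m$, and radii $0<r<\rho$. (In [5], $\rho=\rho_{\max}$ and $r=\delta\rho_{\max}$.)

**Assumption 4.1.** The function $h$ is continuously differentiable. On $\mathbb R^n\times\{|v|\le\rho\}$, the functions $h,h_x,h_u$ are Lipschitz with constant $K$ for the norm $|x|+|v|$. The $g^j$ have locally Lipschitz gradients. The set $U$ is compact, convex and contained in $\{|v|\le r\}$.

Let $H$ be $L_\infty([0,1],\mathbb R^m)$ with the $L_2$ inner product, and put

$$V_s=\{u\mid\|u\|_\infty\le s\},\qquad U^\circ=\{u\mid\|u\|_\infty<r\},\qquad U_c=\{u\mid u(t)\in U\text{ a.e.}\}.$$

Let $\Delta_N=2^{-N}$, and let $H_N$ consist of the controls that are constant on each cell $[k\Delta_N,(k+1)\Delta_N)$. Then $\Pi_N$ averages over cells. For $N\le\infty$ and $u\in H_N\cap V_\rho$, let $x_N^u$ solve

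$$\dot x(t)=h(x(\tau_N(t)),u(t)),\qquad x(0)=\xi.\tag{4.1}$$

This is the original differential equation when $N=\infty$, and it defines Euler's polygon otherwise. Put $f_N^j(u)=g^j(x_N^u(1))$ and $\psi_N=\max_{1\le j\le q}f_N^j$. For finite $N$, $f_N^j$ is a finite composition of $C^1$ maps, so it has a continuous gradient $\nabla f_N^j(u)\in H_N$. The problems are

$$\mathrm{UP}_N:\ \min_{u\in U^\circ\cap H_N}f_N^0(u),\qquad\mathrm{CP}_N:\ \min_{u\in U_c\cap H_N}\{f_N^0(u)\mid\psi_N(u)\le0\}.\tag{4.2}$$

Their optimality functions in [5], defined on $U^\circ\cap H_N$ and $U_c\cap H_N$ respectively, are $\theta_{\mathrm{UP}_N}(u)=-\|\nabla f_N^0(u)\|_2^2$ and

$$\begin{aligned}\theta_{\mathrm{CP}_N}(u)=\inf_{z\in U_c\cap H_N}\Big\{\tfrac12\|z-u\|_2^2+\max_{1\le j\le q}\big\{&\langle\nabla f_N^0(u),z-u\rangle-\gamma\psi_N(u)_+,\\&f_N^j(u)-\psi_N(u)_++\langle\nabla f_N^j(u),z-u\rangle\big\}\Big\}.\end{aligned}\tag{4.3}$$

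For the next two lemmas we fix $j$ and omit it. Given $\hat u\in V_\rho$, let $A(t)$ and $B(t)$ be the values of $h_x$ and $h_u$ at $(x^{\hat u}(t),\hat u(t))$. Note that $|A|,|B|\le K$. Define

$$\dot p=-A^{\mathsf T}p,\qquad p(1)=\nabla g(x^{\hat u}(1)),\qquad G(\hat u)=B^{\mathsf T}p.\tag{4.4}$$

The constants implied by $O(\cdot)$ depend only on $h,g,\xi,\rho$.

**Lemma 4.2.** *Suppose that Assumption 4.1 holds. Let $N\le\infty$, $u,v\in H_N\cap V_\rho$, $\hat u\in V_\rho$, and $\eta=\Delta_N+\|u-\hat u\|_2+\|v-\hat u\|_2$. Then*

$$f_N(u)-f(\hat u)=O(\Delta_N+\|u-\hat u\|_2),\tag{4.5a}$$

$$f_N(v)-f_N(u)=\langle G(\hat u),v-u\rangle+O(\eta\|v-u\|_2).\tag{4.5b}$$

**Proof.** Suppose that $w$ is absolutely continuous, $w(0)=0$ and $|\dot w(t)|\le K\max_{s\le t}|w(s)|+\alpha(t)$, with $\alpha\ge0$. Gronwall's inequality, applied to $\int_0^t|\dot w|$, gives
$$\|w\|_\infty\le\|\dot w\|_1\le e^K\|\alpha\|_1.$$
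We use this three times.

With $w=x_N^u-\xi$ and $\alpha=|h(\xi,u)|$, it shows that all trajectories are uniformly bounded. By (4.1) and (4.4), so are their derivatives, $p$ and $\dot p$. In particular, $\|x_N^u\circ\tau_N-x_N^u\|_\infty=O(\Delta_N)$.

With $w=x_N^u-x^{\hat u}$ and $\alpha=K|x_N^u\circ\tau_N-x_N^u|+K|u-\hat u|$, it gives
$$\|x_N^u-x^{\hat u}\|_\infty=O(\Delta_N+\|u-\hat u\|_2),\tag{4.6a}$$
and hence (4.5a). The same bound holds with $v$ in place of $u$.

From now on let $w=x_N^v-x_N^u$. With $\alpha=K|v-u|$ we get
$$\|w\|_\infty\le\|\dot w\|_1=O(\|v-u\|_2),\qquad\|w-w\circ\tau_N\|_1\le\Delta_N\|\dot w\|_1.\tag{4.6b}$$
The last inequality holds because, on each cell, $|w-w\circ\tau_N|$ is at most the integral of $|\dot w|$ over that cell.

By (4.6a), the segment from $(x_N^u(\tau_N(t)),u(t))$ to $(x_N^v(\tau_N(t)),v(t))$ lies within a distance $e(t)$ of $(x^{\hat u}(t),\hat u(t))$, where $\|e\|_2=O(\eta)$. Integrating the derivative of $h$ along this segment gives
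$$|\dot w-A(w\circ\tau_N)-B(v-u)|\le Ke\,(|w\circ\tau_N|+|v-u|).$$
By (4.6b) and the Cauchy–Schwarz inequality, the residual $R=\dot w-Aw-B(v-u)$ therefore satisfies $\|R\|_1=O(\eta\|v-u\|_2)$. Integrating $\nabla g$ from $x_N^u(1)$ to $x_N^v(1)$ gives, in the same way,
$$f_N(v)-f_N(u)=p(1)^{\mathsf T}w(1)+O(\eta\|v-u\|_2).$$
Finally, (4.4) yields
$$p(1)^{\mathsf T}w(1)=\int_0^1p^{\mathsf T}(\dot w-Aw)\,dt=\langle G(\hat u),v-u\rangle+\int_0^1p^{\mathsf T}R\,dt.$$
Since $p$ is uniformly bounded, (4.5b) follows. □

**Lemma 4.3.** *Suppose that Assumption 4.1 holds. Then $f$ is differentiable relative to $V_\rho$ in the $L_2$ norm, with $\nabla f=G$. On $V_r$, both $f$ and $\nabla f$ are bounded and Lipschitz, and for $u\in H_N\cap V_r$,*

$$|f_N(u)-f(u)|+\|\nabla f_N(u)-\nabla f(u)\|_2=O(\Delta_N).\tag{4.7}$$

**Proof.** Differentiability is (4.5b) with $N=\infty$ and $\hat u=u$. Boundedness follows from that of the trajectories, $B$ and $p$. The remaining claims about function values are cases of (4.5a).

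Let $N\le\infty$ and $u\in H_N\cap V_r$, and put $d=\nabla f_N(u)-\Pi_NG(\hat u)\in H_N$. For small $s>0$, $v=u+sd$ lies in $V_\rho$. Dividing (4.5b) by $s$ and letting $s\downarrow0$, we obtain $\|d\|_2^2=O(\Delta_N+\|u-\hat u\|_2)\|d\|_2$. That is,
$$\|\nabla f_N(u)-\Pi_NG(\hat u)\|_2=O(\Delta_N+\|u-\hat u\|_2).$$
For $N=\infty$ this is the Lipschitz continuity of $\nabla f$. For finite $N$, take $\hat u=u$. Since $u$ is constant on each cell, $G(u)=h_u(x^u,u)^{\mathsf T}p$ is Lipschitz in $t$ on each cell, with constant $O(1)$. So it differs from its cell averages by $O(\Delta_N)$, which gives (4.7). □

The set $U^\circ$ is not closed. As in [5], we write $\overline{\mathrm{UP}}$ for the problem of minimizing $f^0$ over its closure $V_r$.

**Theorem 4.4.** *Suppose that Assumption 4.1 holds.*

(a) *The $\mathrm{UP}_N$ converge epigraphically to $\overline{\mathrm{UP}}$. The $\theta_{\mathrm{UP}_N}$, $N\le\infty$, are continuous optimality functions, and $\theta_{\mathrm{UP}_N}-\theta_{\mathrm{UP}}=O(\Delta_N)$ uniformly on $U^\circ\cap H_N$. If $\mathrm{UP}$ and $\overline{\mathrm{UP}}$ are equivalent, then the pairs $(\mathrm{UP}_N,\theta_{\mathrm{UP}_N})$ are consistent approximations to $(\mathrm{UP},\theta_{\mathrm{UP}})$.*

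(b) *Suppose that $\{u\in U_c\mid\psi(u)<0\}$ is dense in the feasible set of $\mathrm{CP}$. Then the pairs $(\mathrm{CP}_N,\theta_{\mathrm{CP}_N})$ are weakly consistent approximations to $(\mathrm{CP},\theta_{\mathrm{CP}})$, and $|\theta_{\mathrm{CP}_N}-\theta_{\mathrm{CP}}|$ is at most a constant times $\Delta_N$ on $U_c\cap H_N$. They are consistent approximations if and only if (2.5) holds with $C=U_c$ and $\psi_N^1=\psi_N$.*

The equivalence in (a) is stipulated in [5, Assumption 4.6(a)], although it is phrased there in terms of global minimizers. None of our convergence statements depends on it. The density in (b) follows from [5, Assumption 4.6(b)].

**Proof.** We have $\Pi_Nu\to u$ for every $u\in H$, since this holds for continuous $u$ and $\|\Pi_N\|\le1$.

(a) By Lemma 4.3, if $u_N\in U^\circ\cap H_N$ and $u_N\to u$ along a subsequence, then $u\in V_r$, $f_N^0(u_N)\to f^0(u)$ and $\nabla f_N^0(u_N)\to\nabla f^0(u)$. Every $u\in V_r$ is the limit of $(1-1/N)\Pi_Nu\in U^\circ\cap H_N$. This proves epigraphical convergence and the convergence of the optimality functions, and (4.7) gives the rate. The zeros of $\theta_{\mathrm{UP}_N}$ are the points where the gradient vanishes, and its domain contains no infeasible points.

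(b) Take $C=U_c$, $Y^0=\{0\}$, $Y^1=\{1,\dots,q\}$ and $\phi_N(u,j)=f_N^j(u)$. Then (2.1) is $\mathrm{CP}_N$ and (2.3b) is (4.3). The set $U_c$ is closed, convex and bounded. Averages of values in $U$ lie in $U$, so Assumption 2.3(i) holds. Part (ii) follows from Lemma 4.3, and (iii) is our hypothesis. Now apply Theorem 2.6. □

Condition (2.5) does not follow from the other assumptions.

**Example 4.5.** Let $h(x,v)=(v,v^2)$, $\xi=0$, $g^0(x)=x_2$, $g^1(x)=1-x_1^2$, $U=[-2,2]$, $r=3$ and $\rho=4$. Then
$$f^0(u)=\|u\|_2^2,\qquad\psi(u)=1-\Big(\int_0^1u\,dt\Big)^2.$$
The only local minimizer of UP or $\overline{\mathrm{UP}}$ is $0$. If $u$ is feasible for CP and $\sigma$ is the sign of its integral, then the controls $(1-1/N)\Pi_Nu+2\sigma/N\in U_c\cap H_N$ are strictly feasible and converge to $u$. Thus Assumptions 4.1 and 4.6 of [5] hold. However, $\psi(0)=1$ and $\nabla f^1(0)=0$, so $\theta_{\mathrm{CP}}(0)=0$ at an infeasible point. The approximations are weakly consistent but not consistent.

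## 5. Master algorithm models

The two adaptive algorithms of [5], Models 5.9 and 5.13, can also be treated together. The following argument condenses that of [5]. It needs neither differentiability nor an inner product. The unconstrained case is $\psi^1=\psi_N^1=-\infty$, in which the hypotheses on these functions are void.

**Assumption 5.1.** (i) $C_1\subset C_2\subset\dots\subset C$ are closed subsets of a normed space. The $\psi^j$ are continuous on $C$, the $\psi_N^j$ are continuous on $C_N$, and $|\psi_N^j-\psi^j|\le K\Delta_N$ on $C_N$ for all large $N$ (it suffices that this hold at the iterates). Here $0<\Delta_N\to0$.

(ii) A function $\theta:C\to(-\infty,0]$ and iteration maps $A_N:C_N\to2^{C_N}$ are given. If $\theta(x)<0$, then there is a $\delta>0$ such that $F_{N,x'}(x'')\le-\delta$ for all large $N$, all $x'\in C_N$ in a fixed neighborhood of $x$, and all $x''\in A_N(x')$.

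**Master Algorithm Model 5.2.**

*Data:* $\beta\in(0,1)$, $N_{-1}$, and $x_0\in C_{N_{-1}}$.

*Step $i=0,1,\dots$:* Find a finite $N_i\ge N_{i-1}$ and $x_{i+1}\in A_{N_i}(x_i)$ such that
$$F_{N_i,x_i}(x_{i+1})\le-\Delta_{N_i}^\beta.\tag{5.1}$$

**Theorem 5.3.** *Under Assumption 5.1, every accumulation point $\hat x$ of an infinite sequence constructed by Model 5.2 satisfies $\theta(\hat x)=0$.*

**Proof.** Fix $N\le\infty$. We claim that if $x_i\in C_N$ and $e_i=F_{N,x_i}(x_{i+1})\le0$ for all large $i$, then $e_i\to0$. By (2.2a), such steps preserve feasibility. So the iterates are eventually all feasible or eventually all infeasible. Taking $j=0$ in the first case and $j=1$ in the second, we have
$$\psi_N^j(x_{i+1})-\psi_N^j(x_i)\le e_i\le0.$$
The values $\psi_N^j(x_i)$ eventually decrease and accumulate at $\psi_N^j(\hat x)$, so they converge. This proves the claim.

If $N_i$ were eventually constant, the claim would contradict (5.1). Hence $N_i\to\infty$, and
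$$|F_{x_i}(x_{i+1})-F_{N_i,x_i}(x_{i+1})|\le(2+\gamma)K\Delta_{N_i}=o(\Delta_{N_i}^\beta).$$
By (5.1), the claim applies with $N=\infty$. So $F_{x_i}(x_{i+1})\to0$, and hence $F_{N_i,x_i}(x_{i+1})\to0$. By Assumption 5.1(ii), this is impossible if $\theta(\hat x)<0$. □

## 6. Conclusion

For the problems of [5], consistency reduces to the convergence of function values and gradients, together with the approximability of feasible points. The reason is that one locally Lipschitz map takes the first order data to the optimality function on every mesh. The required convergence follows from rounding in semi-infinite optimization and from one secant estimate in optimal control. The same proof gives first order error bounds for all four optimality functions, and identifies the constraint qualification that separates consistency from weak consistency.

## References

[1] R. Becker and R. Rannacher, "An optimal control approach to a posteriori error estimation in finite element methods," *Acta Numerica* 10 (2001) 1–102.

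[2] F.H. Clarke, *Optimization and Nonsmooth Analysis* (Wiley-Interscience, New York, 1983).

[3] D. Li and J. Milz, "Criticality measure-based error estimates for infinite dimensional optimization," arXiv:2402.15948 (2024).

[4] E. Polak, "On the mathematical foundations of nondifferentiable optimization in engineering design," *SIAM Review* 29 (1987) 21–89.

[5] E. Polak, "On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems," *Mathematical Programming* 62 (1993) 385–414.

[6] E. Polak, *Optimization: Algorithms and Consistent Approximations* (Springer, New York, 1997).

[7] D. Porto, G.N. Silva and H.H.M. Silva, "Consistent approximations to impulsive optimal control problems," arXiv:1605.03627 (2016).

[8] J.O. Royset, "Consistent approximations in composite optimization," *Mathematical Programming* 201 (2023) 339–372.

[9] J.O. Royset and R.J.-B. Wets, "Optimality functions and lopsided convergence," *Journal of Optimization Theory and Applications* 169 (2016) 965–983.

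[10] A. Schwartz and E. Polak, "Consistent approximations for optimal control problems based on Runge–Kutta integration," *SIAM Journal on Control and Optimization* 34 (1996) 1235–1269.
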